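# Sharp Dimension Exponents for Model Choice by Local Linear Cross-Validation

Claude

*Autonomous unpublished manuscript*

Leave-one-out cross-validation of a nonparametric smoother rejects a superfluous variable without help from a penalty. We find how many such variables it can reject at once. The setting is unweighted cross-validation of local linear estimators with conventional bandwidths, a twice differentiable function of $r$ out of $p$ variables, design densities bounded above and below on the unit cube, and errors with $a>2$ finite moments. For every $r$ and $a$ we give an explicit exponent $\nu(r,a)$ such that the true model beats all its one-variable extensions when $\log p\le n^\nu$ with $\nu<\nu(r,a)$. Examples show that no larger exponent is possible.

We then locate the limits of the NOVAS algorithm of Ferraty and Hall, under fixed-margin conditions on the signal. If $r$ is a power of two, finite variance and $\log p=o(n)$ suffice. For every other $r$ the worst-case exponent, for normal errors, is $(r+1)/(r+5)$. A final pruning step removes this difference.

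## 1. INTRODUCTION

In linear regression, leave-one-out cross-validation retains superfluous variables with nonvanishing probability (Shao, 1993). In nonparametric regression an extra variable changes the order of magnitude of the variance, and so the curse of dimensionality supplies a penalty of its own. For a fixed number $p$ of variables, consistency results of this kind go back to Zhang (1991), Cheng and Tong (1992), Vieu (1994) and Yao and Tong (1994).

Ferraty and Hall (2014) carried the method into high dimensions. Their algorithm, NOVAS, ranks subsets by local linear cross-validation and repeatedly merges the best ones in pairs. Their consistency theorem, the closest earlier result that we know, allows $p\le n^{B_1}$ and asks for $B_2$ moments of the errors, where $B_2$ is sufficiently large in terms of $B_1$.

Other selectors can handle far more variables. When the number $r$ of relevant variables is fixed, Comminges and Dalalyan (2012) showed that thresholding empirical Fourier coefficients succeeds if $\log p$ is a small multiple of $n$, and that no method succeeds if it is a large multiple. There are reasons to expect less of cross-validation. Among many irrelevant variables some will fit the noise (Fan *et al.*, 2012), and heavy tails can harm least squares even when the errors are independent of the design (Han and Wellner, 2019). None of these results says where cross-validation breaks down.

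We determine that point, in the sense of the exponent of $n$ in $\log p$, for each $r$ and each number $a>2$ of moments. For NOVAS the answer also depends on whether $r$ is a power of two, because each merge can double the size of a subset.

Section 2 describes the criterion and the algorithm. Section 3 gives the results and discusses their assumptions. Proofs are in Appendices A to D.

## 2. METHODOLOGY

### 2.1. Model and criterion.

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in[0,1]^p$. Write $X_i^J$ for the subvector indexed by $J$, put $R=\{1,\ldots,r\}$, and suppose that
$$Y_i=g(X_i^R)+e_i,\qquad e_i=\sigma(X_i)\,\epsilon_i .$$

For a set $J$ of size $\ell\ge1$, let $\hat\gamma_J^{-i}$ be the local linear estimator computed from $(X_j^J,Y_j)$, $j\ne i$. It uses the product kernel $K(x)=K_1(x_1)\cdots K_1(x_\ell)$ and a bandwidth equal to a constant multiple of $n^{-1/(\ell+4)}$. Any fixed convention may be used when a local fit is singular. The criterion is
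$$S(J)=\sum_{i=1}^n\{Y_i-\hat\gamma_J^{-i}(X_i^J)\}^2 .$$

The part of the signal that $J$ cannot explain is
$$u(J)=E\{g(X^R)-\gamma_J(X^J)\}^2,\qquad \gamma_J(X^J)=E\{g(X^R)\mid X^J\}.$$

### 2.2. The algorithm.

We use NOVAS with its default budget. The candidates at Step 1 are the $p$ singletons. At each step the $\lfloor\sqrt p\rfloor$ candidates with the least values of $S$ are retained, or all of them if there are fewer. The candidates at the next step are the unions of two distinct retained sets. Thus a candidate at Step $s$ has at most $2^{s-1}$ elements.

Let $S_s$ be the least value of $S$ at Step $s$, and fix $t>0$. The algorithm stops at the first $s$ for which $S_s-S_{s+1}\le tS_s$, or for which there are no further candidates. Its output $\hat J$ is the best candidate at Step $s$.

We define the *pruned output* to be a smallest nonempty $I\subseteq\hat J$ with $S(I)\le(1+t)S(\hat J)$.

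## 3. THEORETICAL PROPERTIES

### 3.1. Main results.

For $a>2$ define $\nu(r,a)$ by
$$(r+5)\,\nu(r,a)=\begin{cases}\min\Big\{r+1,\ \dfrac{a(r+5)-10}{2(a-1)}\Big\},&r\le3,\\[3mm] \min\Big\{r+1-\dfrac2a,\ \max\Big(4,\ r+5-\dfrac8{a-2}\Big)\Big\},&r\ge4.\end{cases}\tag{3.1}$$
It is positive and continuous in $a$, and tends to $(r+1)/(r+5)$ as $a\to\infty$.

Some of our examples use errors satisfying
$$P(\tau<\epsilon\le2\tau)=\tau^{-a+o(1)}\quad\text{as }\tau\to\infty.\tag{3.2}$$
This holds for Student's law with $a$ degrees of freedom. It is also compatible with $E|\epsilon|^a<\infty$, as is shown by a density with tails proportional to $|x|^{-a-1}(\log|x|)^{-2}$.

Assumptions (3.3) and (3.4) are given in Section 3.2. "With high probability" means with probability tending to 1 as $n\to\infty$.

**Theorem 1.** *Assume (3.3), and let $a>2$.*

*(i) If $E|\epsilon|^a<\infty$ and $\log p\le n^\nu$ with $\nu<\nu(r,a)$, then with high probability $S(R)<S(R\cup\{j\})$ for all $j>r$.*

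*(ii) Let $\sigma$ be constant, let the last $p-r$ variables be independent, uniform and independent of $X^R$, and let $\log p\ge n^\nu$. Suppose either that $\nu>(r+1)/(r+5)$, or that (3.2) holds and $\nu>\nu(r,a)$. Then with high probability $S(R\cup\{j\})<S(R)$ for some $j>r$.*

Let $L$ be the least power of two with $L\ge r$.

**Theorem 2.** *Assume (3.3), (3.4) and $\log p=o(n)$. With high probability NOVAS stops at Step $1+\log_2L$, its output contains $R$, and its pruned output equals $R$. The output itself equals $R$ with high probability in each of these cases:*

*(a) $r$ is a power of two;*

*(b) $E|\epsilon|^a<\infty$ and $\log p\le n^\nu$ with $\nu<\nu(r,a)$, where $a>2$ if $r=3$, and $a\ge(r+4)/2$ if $r\ge5$;*

*(c) $E|\epsilon|^a<\infty$ for some $a>2$, and $p$ grows at most polynomially in $n$.*

**Theorem 3.** *Suppose that $r$ is not a power of two, $g(x)=x_1^2+\cdots+x_r^2$, $\sigma$ is constant and $n^\nu\le\log p=o(n)$. Suppose either that $\nu>(r+1)/(r+5)$, or that (3.2) holds with $a$ in the range of Theorem 2(b) and $\nu>\nu(r,a)$. Then there is a design for which, for every sufficiently small fixed $t$, (3.3) and (3.4) hold and the output of NOVAS strictly contains $R$ with high probability.*

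For normal errors and independent uniform variables, the data carry at most $\frac n2\log\{1+\mathrm{var}(g)/\sigma^2\}$ nats about the position of the relevant variables. By Fano's inequality no method can find them if $n^{-1}\log p\to\infty$. Hence, for normal errors, the worst-case critical exponents of NOVAS are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| exponent of $n$ in $\log p$ | 1 | 1 | 1/2 | 1 | 3/5 | 7/11 | 2/3 | 1 |

For $r=3$, the case that Ferraty and Hall simulate, the exponent under $a>2$ moments is $\frac12-\frac1{8(a-1)}$.

### 3.2. Assumptions (3.3) and (3.4).

Throughout, $r$ is fixed and $p\to\infty$. The law of $X$ and the function $\sigma$ may depend on $n$, but the constants below may not.

> **(3.3)** (a) For each fixed $\ell$, every $\ell$-variate marginal of $X$ has a density lying between $C_\ell^{-1}$ and $C_\ell$ on $[0,1]^\ell$. The density of $X^R$ is fixed and continuous.
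>
> (b) The function $g$ is fixed and has two bounded derivatives, and $\sigma$ lies between two positive constants.
>
> (c) The error $\epsilon$ is independent of $X$ and has a fixed law with mean 0 and variance 1.
>
> (d) $K_1$ is a continuous probability density supported in $[-1,1]$, with $K_1(0)>0$.

The second assumption concerns only the search.

> **(3.4)** For a fixed $\Delta>0$:
>
> (a) $u(J)\ge\Delta$ whenever $|J|\le L$ and $J\not\supseteq R$.
>
> (b) If $\ell<r$ is a power of two and $I\subset R$ has size $\ell$, then at most $\sqrt p$ sets $J$ with $|J|\le\ell$ satisfy $u(J)<u(I)+\Delta$.
>
> (c) For each such $\ell$, some $I\subseteq R$ of size $\min(2\ell,r)$ satisfies $u(I)\le u(J)-\Delta$ whenever $|J|\le\ell$.
>
> (d) $t\,\mathrm{var}(Y)\le\Delta/2$.

### 3.3. Discussion of assumptions.

Parts (a) and (b) of (3.4) play the roles of (5.4)(a) and (5.4)(b) of Ferraty and Hall: the model is identifiable, and its pieces survive the early steps. Parts (c) and (d) prevent early stopping.

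Our conditions do not formally contain theirs. We take a constant weight function and a fixed threshold, as they do in their computations, and our margins do not shrink with $n$.

Theorem 1 covers all $r$ and all $a>2$. For NOVAS we do not determine the exponent when $r\ge5$ is not a power of two and $a<(r+4)/2$.

### 3.4. Origin of the exponents.

This subsection is informal. With bandwidth $h\asymp n^{-1/(r+5)}$, a typical superfluous variable raises $S$ by about $h^{-(r+1)}$. An exceptional one can recover that amount in three ways.

1. It can be weakly correlated with all the errors. This gives the term $r+1$ in (3.1).
2. It can gather large errors of the same sign into one smoothing window. It cannot alter $X^R$, so it can only gather errors whose relevant coordinates are already close. This gives the terms involving $a-1$ and $2/a$.
3. It can leave a window almost empty, and align the remaining points so that the local plane extrapolates to an outlier. This gives the last term.

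Appendix C makes these constructions precise. Appendix B shows that nothing does better.

## APPENDIX A: PRELIMINARY LEMMAS

For sets of size $\ell$, write $h$ for the bandwidth and put
$$m=nh^\ell\asymp h^{-4},\qquad N=h^{-\ell}=n/m.$$
The letters $c,C$ denote positive constants, and $\Lambda$ denotes a constant multiple of a power of $\log n$. They may change from line to line but never depend on $J$. Symbols such as $Y$, $g$ and $e$ also denote the corresponding $n$-vectors.

Besides the inequalities of Chernoff and Hoeffding we use two others. Let $\eta_i$ be independent and centred, with $|\eta_i|\le\tau$. If $c_i$ is a function of $\eta_1,\ldots,\eta_{i-1}$ with $|c_i|\le1$, the martingale form of Bernstein's inequality (Freedman, 1975) gives
$$P\Big\{\Big|\sum c_i\eta_i\Big|>\Big(2x\sum E\eta_i^2\Big)^{1/2}+x\tau\Big\}\le2e^{-x}.\tag{A.1}$$
For a fixed matrix $H$, concentration of convex Lipschitz functions (Boucheron *et al.*, 2013, Theorem 6.10) gives
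$$P\{\|H\eta\|>E\|H\eta\|+3\tau\|H\|_{\rm op}\sqrt x\}\le e^{-x}.\tag{A.2}$$

Partition $[0,1]^\ell$ into congruent cubes, called *cells*. Their side is of order $h$, is at most $h$, and is so small that $K\{(x-x')/h\}\ge c$ when $x,x'$ share a cell. Two cells are *neighbours* if their distance in the supremum norm is at most $2h$. Each cell has boundedly many neighbours, including itself.

Split each cell into $3^\ell$ equal subcubes. Given $J$, call a cell *good* if each of its subcubes contains between $c_1m$ and $C_1m$ of the points $X_i^J$, where $c_1$ is small and $C_1$ is large. Call the index $i$ *regular* if all neighbours of its cell are good.

**Lemma 1.** *Let $\log n\le k=o(n)$. For each $J$, with probability at least $1-e^{-k}$, the irregular indices occupy at most $Ck/m$ cells and number at most $Ck$. In particular there are none if $k=o(m)$.*

*Proof.* The number of points in a union of $v$ subcubes is binomial, with mean of order $vm$. It falls outside $[c_1vm,C_1vm]$ with probability at most $2e^{-cvm}$. There are at most $(CN)^v$ such unions, and $\log N=o(m)$.

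So with probability at least $1-e^{-k}$, every union of $v\ge v_0=\lceil Ck/m\rceil$ subcubes has its count in that interval. Then fewer than $v_0$ subcubes are underfull and fewer than $v_0$ are overfull, which gives the first bound. For the second, apply the upper count to the union of the cells containing irregular indices, enlarged if necessary to $v_0$ subcubes. ∎

Suppose $i$ lies in a good cell with centre $x_0$, and put $z_j=(1,(X_j^J-x_0)/h)$. A linear form in $z_j$ with unit coefficient vector is bounded away from zero on one of the corner subcubes. Hence
$$M_i=\sum_{j\ne i}K\{(X_j^J-X_i^J)/h\}\,z_jz_j^{\rm T}$$
has least eigenvalue at least $cm$. The leave-one-out prediction is $\sum_jH_{ij}Y_j$, where $H_{ii}=0$ and, for $j\neq i$, $H_{ij}=K\{(X_j^J-X_i^J)/h\}\,z_i^{\rm T}M_i^{-1}z_j$. These weights reproduce affine functions.

Set the rows of $H$ with irregular indices to zero. Then
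$$|H_{ij}|\le C/m,\quad\text{and each row and column of $H$ has at most $Cm$ nonzero entries.}\tag{A.3}$$
For columns, note that all rows meeting a given column correspond to points within $2h$ of one regular point. Observe that (A.3) needs only that the cell of each row is good and that no neighbour is overfull.

It follows that $\|H\|_{\rm op}\le C$. Each regular row sums to 1, so its squared norm is of exact order $1/m$. If $D$ is the diagonal projection onto the regular indices, then $S(J)\ge\|DY-HY\|^2$.

**Lemma 2.** *Fix $J$. Let the pairs $(X_i^J,Y_i)$ be independent with any common law, possibly depending on $n$, for which $X^J$ obeys the density bounds and $EY^2=O(1)$. Put $\gamma_i=E(Y_i\mid X_i^J)$ and $\xi=Y-\gamma$, and let $V\ge1$ bound $\mathrm{var}(Y_i\mid X_i^J)$. Then*
$$S(J)=\|\xi\|^2+O_p(\|\gamma-H\gamma\|^2+N+V).$$

*Proof.* With high probability all indices are regular. Then, with $b=\gamma-H\gamma$,
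$$S(J)-\|\xi\|^2=\|b-H\xi\|^2+2b^{\rm T}\xi-2\xi^{\rm T}H\xi .$$
Condition on the design. The conditional variances sum to $O_p(n)$, so (A.3) gives $\|H\xi\|^2=O_p(N)$. The last two terms have conditional mean zero, and conditional variances $O(V\|b\|^2)$ and $O_p(VN)$. ∎

For $I\subseteq R$ the function $\gamma_I$ is fixed and continuous, and $\gamma_R=g$ has two bounded derivatives. Therefore
$$S(R)=\|e\|^2+O_p(n^{r/(r+4)}),\qquad S(I)=\|e\|^2+nu(I)+o_p(n).\tag{A.4}$$

**Lemma 3.** *If $\log p=o(n)$, then $S(J)\ge\|e\|^2+nu(J)-o_p(n)$, uniformly over all $J$ of a given size $\ell$.*

*Proof.* Choose $k$ and $\tau\to\infty$ with $\log p+\log n=o(k)$ and $\tau^2k=o(n)$. Obtain $e_i'$ from $e_i$ by truncating $\epsilon_i$ at $\tau$ and recentring. Then $\|e-e'\|^2=o_p(n)$, and this quantity does not involve $J$.

Put $\gamma_i=\gamma_J(X_i^J)$, $d=g-\gamma$, $\xi=d+e'$ and $b=D\gamma-H\gamma$. Given the $X_i^J$, the vector $b$ is fixed with bounded entries. The $\xi_i$ are independent, centred and bounded by $C\tau$, with bounded variances. By Lemma 1, (A.2) and Hoeffding's inequality, with probability at least $1-Ce^{-k}$,
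$$\|\xi-D\xi\|+\|H\xi\|\le C(\sqrt N+\tau\sqrt k),$$
$$|b^{\rm T}\xi|+|d^{\rm T}e'|+\big|\|d\|^2-nu(J)\big|\le C\tau\sqrt{nk}.$$
These bounds hold for all $J$ with high probability. Since
$$DY-HY=D\xi+b-H\xi+(D-H)(e-e'),$$
we obtain $S(J)^{1/2}\ge\|\xi+b\|-o_p(\sqrt n)$. Finally, $\|\xi+b\|^2\ge\|e\|^2+nu(J)-o_p(n)$. ∎

## APPENDIX B: PROOF OF THEOREM 1(i)

For $\ell>r$ define
$$\kappa_\ell=\begin{cases}\min\Big\{\ell,\ \dfrac{a(\ell+4)-2(\ell-r+4)}{2(a-1)}\Big\},&\ell\le4,\\[3mm] \min\Big\{\ell-\dfrac{2(\ell-r)}a,\ \max\Big(4,\ \ell+4-\dfrac8{a-2}\Big)\Big\},&\ell\ge5.\end{cases}$$

**Proposition.** *Assume (3.3), $E|\epsilon|^a<\infty$ with $a>2$, and $\log p\le n^\nu$ with $\nu<\kappa_\ell/(\ell+4)$. With high probability, $S(J)\ge\|e\|^2+cN$ for every $J\supset R$ of size $\ell$.*

Theorem 1(i) follows from this and (A.4), because $\kappa_{r+1}=(r+5)\nu(r,a)$ and $n^{r/(r+4)}=o(N)$.

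*Proof.* Choose $\kappa>0$ with $(\ell+4)\nu<\kappa<\kappa_\ell$, and put
$$k=h^{-\kappa},\qquad n_0=nh^r\asymp h^{-(\ell-r+4)},$$
$$\theta(x)=1+n_0^{2/a}\min(x,m)^{1-2/a}/m,\qquad\theta_*=\theta(2k).$$
Bound the minimum by $2k$ if $\ell\le4$, and by $m$ if $\ell\ge5$. The definition of $\kappa_\ell$ then gives, for every choice of $\Lambda$,
$$\Lambda k\theta_*=o(N).\tag{B.1}$$

We define an event $\mathcal G$ of high probability that does not depend on $J$. We then show that, for each $J$, the probability that $\mathcal G$ holds and the claimed bound fails is at most $Ce^{-k}$. This suffices, since $p^\ell e^{-k}\to0$.

*Part 1: The common event.* The cells project onto a partition of the cube $[0,1]^r$ of relevant coordinates. A *stack* is the set of indices $i$ for which $X_i^R$ lies in one member of this partition. Stacks do not depend on $J$. Put $T=n_0^{1/a}$, and call $i$ an *outlier* if $|\epsilon_i|>T$. Let $\mathcal G$ be the event that
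$$\sum_{i\in\text{stack}}\min(|\epsilon_i|^a,n_0)\le\Lambda n_0\quad\text{for every stack},$$
$$\sum_i|\epsilon_i|^a\le\Lambda n,\qquad\sum_{\text{outliers}}\epsilon_i^2\le\Lambda nT^{2-a}.$$

After division by $n_0$, the first sum is a sum of independent $[0,1]$-valued variables with total mean $O(1)$. Chernoff's inequality therefore handles all stacks at once. Markov's inequality handles the other two sums. So $P(\mathcal G)\to1$. On $\mathcal G$ each stack has at most $\Lambda$ outliers.

From now on fix $J$, and condition on a design satisfying the conclusion of Lemma 1.

*Part 2: Irregular indices.* If $\kappa<4$ there are none. Otherwise $\ell\ge5$ and $4\le\kappa<\ell+4-8/(a-2)$. There are at most $Ck$ irregular indices, and they lie in at most $Ck/m$ stacks. Apply Hölder's inequality separately to the non-outliers and the outliers among them. On $\mathcal G$,
$$\|e-De\|^2\le\Lambda k^{1-2/a}(n_0k/m)^{2/a}+\Lambda(k/m)^{1-2/a}n^{2/a}=o(N).$$
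The first term is controlled by (B.1), and the second by the upper bound on $\kappa$.

*Part 3: Regular indices.* Put $b=Dg-Hg$, so that $|b_i|\le Ch^2\le Cm^{-1/2}$. Then
$$\|DY-HY\|^2-\|De\|^2=\|b-He\|^2+2e^{\rm T}(b-He)\ge\sum_jw_j\epsilon_j^2+v^{\rm T}\epsilon+\epsilon^{\rm T}A\epsilon .$$
Here, with $\Sigma=\mathrm{diag}\{\sigma(X_i)\}$,
$$w_j=\sigma(X_j)^2\sum_iH_{ij}^2,\qquad v=2\Sigma(b-H^{\rm T}b),$$
and $A$ is the off-diagonal part of $\Sigma(H^{\rm T}H-H-H^{\rm T})\Sigma$.

By (A.3), $w_j\le C/m$, $|v_i|\le Cm^{-1/2}$ and $|A_{ij}|\le C/m$. Moreover $v_i=0$ unless $i$ lies in a good cell, and $A_{ij}=0$ unless $i$ and $j$ lie in good neighbouring cells.

At least $n/2$ rows are regular, so $\sum w_j\ge cN$. Hoeffding's inequality for the variables $\min(\epsilon_j^2,1)$ gives $\sum w_j\epsilon_j^2\ge cN$ with probability at least $1-e^{-cn}$. It remains to show that
$$v^{\rm T}\epsilon+\epsilon^{\rm T}A\epsilon=o(N).\tag{B.2}$$

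Let $\mu=E\{\epsilon 1(|\epsilon|\le T)\}$, so that $|\mu|\le CT^{1-a}$. Put $\epsilon_i'=\epsilon_i1(|\epsilon_i|\le T)-\mu$ and $\zeta=\epsilon-\epsilon'$. For each good cell $\alpha$ define
$$Q_\alpha=\sum_{i\in\alpha}\epsilon_i'\{v_i+(A\epsilon')_i\},\qquad F_\alpha=m\max_{i\in\alpha}(A\epsilon')_i^2,\qquad W_\alpha=m^{-1/2}\sum_{i\in\alpha}|\zeta_i| .$$
The left side of (B.2) differs from $\sum Q_\alpha$ by at most
$$C\sum W_\alpha(1+F_\alpha^{1/2})+C\sum W_\alpha^2.$$
On $\mathcal G$ each cell has at most $\Lambda$ outliers, and so
$$\sum W_\alpha^2\le\Lambda m^{-1}\sum_{\text{outliers}}\epsilon_i^2+CNm\mu^2\le\Lambda NT^{2-a}.$$
The factor $T^{2-a}$ decreases as a power of $n$. By the Cauchy–Schwarz inequality it is therefore enough to prove
$$\sum Q_\alpha=o(N),\qquad\sum F_\alpha\le\Lambda N.\tag{B.3}$$

*Part 4: One cell.* Let $B_\alpha$ be the set of indices in the good neighbours of $\alpha$, so that $|B_\alpha|\le Cm$. The variables $Q_\alpha$ and $F_\alpha$ depend only on the errors in $B_\alpha$. Since $A$ has zero diagonal, $EQ_\alpha=0$ and $EQ_\alpha^2\le C$. Symmetrisation and Hoeffding's inequality give
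$$EF_\alpha\le Cm\log n\;E\max_{i\in\alpha}\sum_jA_{ij}^2\epsilon_j'^2\le C\log n.$$

For a suitable logarithmic factor $\Lambda_0$, the event $\mathcal G$ implies
$$\mathcal G_\alpha=\Big\{\sum_{i\in B_\alpha}|\epsilon_i'|^a\le\Lambda_0n_0\Big\}.$$
Put $U_\alpha=(|Q_\alpha|+F_\alpha)1(\mathcal G_\alpha)$. We claim that, for some logarithmic factor $\Lambda_1\geq1$,
$$P\{U_\alpha>\Lambda_1x\theta(x)\}\le e^{-x}\qquad(x\ge\log n).\tag{B.4}$$
This resembles the bounds of Giné *et al.* (2000) for $U$-statistics. Here $\mathcal G_\alpha$ lets the truncation level depend on $x$, and on $n_0$ rather than $n$.

If $x>m$, Hölder's inequality on $\mathcal G_\alpha$ gives $\sum_{B_\alpha}|\epsilon_i'|\le\Lambda m(n_0/m)^{1/a}$. Hence $U_\alpha\le\Lambda m\theta(m)$, and (B.4) holds.

If $x\le m$, put $\tau=(n_0/x)^{1/a}$ and $y=\sqrt{xm}+x\tau$, so that $1\le y^2/m\le2x\theta(x)$. On $B_\alpha$ write $\epsilon'=\eta+\eta'$, where $\eta_i$ is $\epsilon_i'$ truncated at $\tau$ and recentred. On $\mathcal G_\alpha$,
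$$\|\eta'\|_1\le\tau^{1-a}(\Lambda_0n_0+Cm)\le\Lambda y.$$

Let $\tilde A$ be the symmetric matrix of the quadratic part of $Q_\alpha$. By (A.1) and a union bound, with probability at least $1-e^{-x}/2$ we have $|\sum_{i\in\alpha}v_i\eta_i|\le Cy/\sqrt m$, and all the sums
$$(A\eta)_i\ \ (i\in\alpha),\qquad(\tilde A\eta)_i\ \text{ and }\ \sum_{j<i}\tilde A_{ij}\eta_j\ \ (i\in B_\alpha)$$
are at most $Cy/m$ in absolute value.

Now $\eta^{\rm T}\tilde A\eta=2\sum_i\eta_i\sum_{j<i}\tilde A_{ij}\eta_j$. Apply (A.1) again, with the inner sums clipped at $\pm Cy/m$. This gives $|\eta^{\rm T}\tilde A\eta|\le Cy^2/m$, outside a further event of probability $e^{-x}/2$.

For the terms involving $\eta'$, use $|\eta'^{\rm T}\tilde A\eta|\le\|\eta'\|_1\|\tilde A\eta\|_\infty$ and the entrywise bounds on $A$ and $v$. They contribute at most $\Lambda y^2/m$ to $U_\alpha$. This proves (B.4).

*Part 5: Summing over cells.* Colour the good cells with boundedly many colours, so that the sets $B_\alpha$ within each colour are disjoint. Variables attached to cells of one colour are then independent.

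Put $y_0=\Lambda_1\theta_*\log n$, and let $\bar Q_\alpha$ be $Q_\alpha$ clipped at $\pm y_0$. Then $|E\bar Q_\alpha|\le C/y_0\to0$. By (A.1), applied within each colour, and (B.1), with probability at least $1-Ce^{-k}$,
$$\Big|\sum\bar Q_\alpha\Big|\le o(N)+C\sqrt{kN}+Cky_0=o(N),\qquad\sum\min(F_\alpha,y_0)\le\Lambda N.$$

For the excess put $Z_\alpha=(U_\alpha-y_0)_+/(\Lambda_1\theta_*)$. By (B.4), $P(Z_\alpha>z)\le n^{-1}e^{-z}$ for $0\le z\le k$. There are at most $n$ cells, so $P(\max Z_\alpha>k)\le e^{-k}$. Also
$$E\exp\{\tfrac12\min(Z_\alpha,k)\}\le1+n^{-1}.$$
Markov's inequality within each colour now gives $\sum Z_\alpha\le Ck$ with probability at least $1-Ce^{-k}$.

On $\mathcal G$, clipping has therefore changed the sums in (B.3) by at most $\Lambda k\theta_*=o(N)$. This proves (B.3), and hence the proposition. ∎

## APPENDIX C: PROOF OF THEOREM 1(ii)

By rescaling take $\sigma=1$. Here $h$, $m$ and $N$ refer to $\ell=r+1$, and $n_0=nh^r$.

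With Theorem 3 in view we work more generally. Suppose that, given $X^R$, some $p_1$ of the variables are independent with a fixed density $\pi(z\mid x)\ge\frac12$ that is Lipschitz in $(x,z)$. Suppose $\log p_1\ge cn^\nu$. We show that, with high probability, one of these variables, $j$ say, satisfies
$$S(R\cup\{j\})\le\|\epsilon\|^2-N.\tag{C.1}$$
In the first two constructions below we also obtain, for the same $j$ and any fixed $\delta>0$,
$$S(I\cup\{j\})\le\|\epsilon\|^2+n\{u(I\cup\{j\})+\delta\}\qquad\text{for all }I\subsetneq R.\tag{C.2}$$
The third construction is needed only when $r\ge4$ and $a<4$, and there we take $\pi\equiv1$. By (A.4), (C.1) implies Theorem 1(ii).

### C.1. Change of measure.

We use the standard device for lower bounds in large deviations. Let $\mathcal F$ be generated by all the $X_i^R$ and $\epsilon_i$. Let $\mathcal E$ be the event that a given column $(Z_1,\ldots,Z_n)$ has the required properties.

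Suppose there is another conditional law $\tilde P$ of that column, given $\mathcal F$, such that $\tilde P(\mathcal E)\to1$, and whose conditional Kullback–Leibler divergence $\mathcal K$ from the true law is $o_p(n^\nu)$. The data processing inequality gives
$$\tilde P(\mathcal E\mid\mathcal F)\log\{1/P(\mathcal E\mid\mathcal F)\}\le\mathcal K+\log2 .$$
Hence $p_1P(\mathcal E\mid\mathcal F)\to\infty$ in probability. The columns are conditionally independent, so with high probability one of them has the required properties. It remains to construct $\tilde P$.

### C.2. The first two constructions.

Under $\tilde P$ let the $Z_i$ be conditionally independent, with density
$$\tilde\pi(z\mid x,\epsilon)=\pi(z\mid x)+\chi(\epsilon)\varphi(x,z),\qquad E\chi(\epsilon)=0,\quad\int\varphi(x,z)\,dz=0 .$$
The law of $(X^R,Z)$ is unchanged, but now
$$\tilde E(\epsilon\mid x,z)=f(x,z):=E\{\epsilon\chi(\epsilon)\}\,\varphi/\pi,\qquad\tilde E(\epsilon^2\mid x,z)=1+E\{\epsilon^2\chi(\epsilon)\}\,\varphi/\pi.$$

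Put $G=nEf^2$, and let $V$ be the supremum of the conditional second moment. Let $\mathrm{osc}\,f$ be the oscillation of $f$ within distance $h$ of a point. We will arrange that
$$N+V=o(G),\qquad G=o(n),\qquad nE(\mathrm{osc}\,f)^2=o(G).\tag{C.3}$$

These conditions imply that (C.1) and (C.2) hold with high probability under $\tilde P$. Indeed, with $\xi=\epsilon-f$, Lemma 2 gives $S(R\cup\{j\})=\|\xi\|^2+o_p(G)$. Since $f^2\le V=o(G)$, we have $\|f\|^2=G+o_p(G)$ and $f^{\rm T}\xi=o_p(G)$. Thus $\|\xi\|^2=\|\epsilon\|^2-G+o_p(G)$, which gives (C.1).

The regression of $Y$ on $(X^I,Z)$ is the fixed continuous function $\gamma_{I\cup\{j\}}$ plus a term of mean square at most $G/n\to0$. Lemma 2 and $\|H\|_{\rm op}\le C$ give
$$S(I\cup\{j\})=\|Y-\gamma_{I\cup\{j\}}\|^2+o_p(n).$$
Since $\tilde E\{\epsilon(g-\gamma_{I\cup\{j\}})\}=E\{f(g-\gamma_{I\cup\{j\}})\}\to0$, (C.2) follows.

*First construction: $\nu>(r+1)/(r+5)$.* Choose $\nu_0$ strictly between $(r+1)/(r+5)$ and $\min(\nu,1)$. Take
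$$\chi=1(\epsilon>0)-P(\epsilon>0),\qquad\varphi=n^{(\nu_0-1)/2}(2z-1).$$
Then $G\asymp n^{\nu_0}$ and $V=O(1)$, and (C.3) holds. Bounding the divergence of each $Z_i$ by its chi-squared divergence gives $\mathcal K=O(n^{\nu_0})$.

*Second construction.* Assume (3.2). Let $B$ be the tent function on $[0,1]$ with height 1. Put $\omega=h\log n$ and $\rho=P(\tau<\epsilon\le2\tau)$. For $\tau$ and $\lambda$ satisfying $\rho\le\omega\le\lambda\le1$, take
$$\chi=1(\tau<\epsilon\le2\tau)-\rho,\qquad\varphi=\tfrac14\{2\omega^{-1}B(z/\omega)-1\}\prod_{l\le r}B(x_l/\lambda).$$
Then $\chi\varphi\ge-\frac12$, so $\tilde\pi$ is a density. With $k_0=n\lambda^r\rho$, direct calculation gives
$$G\asymp k_0\tau^2\rho/\omega,\qquad V\le C(1+G/k_0),\qquad nE(\mathrm{osc}\,f)^2\le CG(h/\omega)^2 .$$

The ratio $\tilde\pi/\pi$ is at most $n$. Also $x\log x\le(x-1)+|x-1|\log n$ for $0\le x\le n$, when $n\ge3$. Hence
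$$E\mathcal K\le n\log n\;E\!\int|\chi\varphi|\,dz\le Ck_0\log n.$$

For $r\le3$, put $\psi^*=a(5-r)/\{2(a-1)\}$, which lies in $(1,5)$. Take $\lambda=\omega$ and $\tau=h^{-\psi/a}$, with $\psi$ slightly less than $\psi^*$. Then
$$\rho=h^{\psi+o(1)},\qquad k_0=h^{\psi-5+o(1)},\qquad G=h^{-6+\psi(2-2/a)+o(1)}.$$
So (C.3) holds. We can make $\mathcal K=o_p(n^\nu)$ whenever
$$(r+5)\nu>5-\psi^*=\frac{a(r+5)-10}{2(a-1)}.$$

For $r\ge4$, take $\tau=h^{-(1+\psi)/a}$ and $\lambda^r=h^{3+2/a-3\psi}$, with $\psi>0$ small. Then $\rho\le\omega\le\lambda\le1$, and
$$k_0=h^{-(r+1-2/a)-2\psi+o(1)},\qquad G=h^{-(r+1)-\psi(1+2/a)+o(1)}.$$
Again (C.3) holds, and we can make $\mathcal K=o_p(n^\nu)$ whenever $(r+5)\nu>r+1-2/a$.

### C.3. The third construction.

In the remaining case $r\ge4$, $a<4$ and $\pi\equiv1$, and we can choose $\kappa$ with
$$\max\{4,\ r+5-8/(a-2)\}<\kappa<\min\{(r+5)\nu,\ r+1\}.$$
Put $\tau=h^{-(r+9-\kappa)/a}$ and $\rho=P(\tau<\epsilon\le2\tau)$. Then
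$$n\rho=h^{4-\kappa+o(1)}\to\infty,\qquad n\rho\tau^2/N\to\infty.\tag{C.4}$$

Call $i$ *large* if $\tau<\epsilon_i\le2\tau$. Mark each stack, as defined in Appendix B, that contains a large index. Let $z_0\in[2h,3h]$ be a cell boundary. Generate the $Z_i$ independently, as follows.

- Every large index is *pinned*. Every other index in a marked stack is pinned with probability $h$.
- A pinned index receives $Z_i=n^{-2}(n+Y_i+n^{-4}U_i)$, with $U_i$ uniform on $[0,1]$.
- An unpinned index receives a uniform value on $[z_0,1]$ if the cube of its stack is within distance $h$ of that of a marked stack. Otherwise it receives a uniform value on $[0,1]$.

With high probability $\max|Y_i|\le\sqrt n$, so that pinned values lie in $(0,2/n)$. Off that event we define them arbitrarily.

There are $O_p(n\rho)$ affected stacks, and with high probability each has $O(n_0)$ members. A large index contributes $O(\log n)$ to $\mathcal K$, and any other affected index contributes $O(h\log n)$. Since $n_0h=m$,
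$$\mathcal K=O_p(n\rho m\log n)=o_p(n^\nu).$$

Pinned and unpinned points are more than $h$ apart, so the two groups contribute separately to $S(R\cup\{j\})$.

*Unpinned points.* By Chernoff's inequality, with high probability every cell either has no unpinned points or is good with respect to them. So their weights satisfy (A.3). Condition on their design, and on which indices are large or pinned. Their errors are then independent, with the law of $\epsilon$ given that it is not large. Let $\mu'$ be the mean of that law.

The calculation in Lemma 2 shows that they contribute $\sum(\epsilon_i-\mu')^2+O_p(N)$, the sum being over unpinned indices. If there are $n'$ of these, then
$$\sum(\epsilon_i-\mu')^2\le\sum\epsilon_i^2+\frac1{n'}\Big\{\sum(\epsilon_i-\mu')\Big\}^2=\sum\epsilon_i^2+O_p(1).$$

*Pinned points.* Here $Y_i$ is within $n^{-4}$ of the affine function $n^2Z_i-n$. The leave-one-out residual is therefore at most $n^{-4}(1+\sum_l|H_{il}|)$.

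Fix two points $y_1<y_2$ in the support of $\epsilon$. With high probability, each of the $3^r$ subcubes of each marked stack has at least $cm$ pinned indices with errors within $(y_2-y_1)/10$ of $y_1$, and likewise for $y_2$.

Use the affinely equivalent regressors $(1,(X_l^R-x_0)/h,Y_l+n^{-4}U_l)$, where $x_0$ is the centre of the stack's cube. They have norm $O(\sqrt n)$ in the smoothing window. The corner argument preceding (A.3) shows that the local Gram matrix has least eigenvalue at least $cm$. Hence $|H_{il}|\le Cn$, and each pinned residual is $O(n^{-2})$.

All large indices are pinned. Consequently
$$S(R\cup\{j\})\le\|\epsilon\|^2-\{1+o_p(1)\}\,n\rho\tau^2+O_p(N),$$
and (C.1) follows from (C.4). ∎

## APPENDIX D: PROOFS OF THEOREMS 2 AND 3

### D.1. Proof of Theorem 2.

All statements below hold with high probability. Let $\ell=2^{s-1}<r$, and suppose that all $\ell$-subsets of $R$ are candidates at Step $s$. This is true for $s=1$.

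If $I$ is such a subset, Lemma 3 and (A.4) show that every candidate $J$ with $S(J)\le S(I)$ satisfies $u(J)<u(I)+\Delta$. By (3.4)(b), $I$ is retained. Hence all subsets of $R$ of size $\min(2\ell,r)$ are candidates at Step $s+1$.

By (3.4)(c), $S_s-S_{s+1}\ge n\Delta-o_p(n)$, whereas $S_s\le n\,\mathrm{var}(Y)+o_p(n)$. By (3.4)(d), the algorithm continues.

Thus $R$ is a candidate at Step $s^*=1+\log_2L$. Lemma 3 and (A.4) give
$$S_{s^*}=\|e\|^2+o_p(n),\qquad S_{s^*+1}\ge\|e\|^2-o_p(n).$$
Since $\|e\|^2\ge cn$, the algorithm stops. Its output has at most $L$ elements, and contains $R$ by (3.4)(a). This proves case (a).

The set $R$ passes the pruning test. Any $I\subseteq\hat J$ not containing $R$ has
$$S(I)\ge\|e\|^2+n\Delta-o_p(n)>(1+t)S(\hat J).$$
So the pruned output is $R$.

For (b) and (c) it suffices to apply the Proposition for each $\ell$ with $r<\ell\le L$. In case (c) this is possible because every $\kappa_\ell$ is positive. In case (b) with $r=3$, only $\ell=4$ occurs. In case (b) with $r\ge5$ we have $a\ge4$, so
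$$\frac{\kappa_\ell}{\ell+4}=\frac{r+(\ell-r)(1-2/a)}{\ell+4}.$$
This is nondecreasing in $\ell$ when $a\ge(r+4)/2$, and equals $\nu(r,a)$ at $\ell=r+1$. ∎

### D.2. Proof of Theorem 3.

Let $X^R$ be uniform. Given $X^R=x$, let $p_1=\lfloor2^{-r}\sqrt p\rfloor-1$ *redundant* variables be independent, with density
$$\pi(z\mid x)=1+\eta\,\{g(x)/r-1/3\}(2z-1).$$
Here $0<\eta\le\frac12$ is so small that $r\{1-(1-\eta)^L\}\le\frac12$. Let the other variables be uniform and independent of everything else. Then (3.3)(a) holds.

Put $v_0=\mathrm{var}(X_1^2)=4/45$. For $|J|\le L$ and $i=|J\cap R|$,
$$(r-i-\tfrac12)\,v_0\le u(J)\le(r-i)\,v_0.\tag{D.1}$$
The lower bound holds because the density of $X^{R\cup J}$ is at least $(1-\eta)^L$. The upper bound is an equality if $J$ has no redundant variable.

If $J$ contains a redundant variable $Z$ and $i<r$, then
$$\mathrm{cov}(g-\gamma_{J\cap R},\,2Z-1)=\eta(r-i)v_0/(3r)>0,$$
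so $u(J)\le(r-i)v_0-c_0$ for a constant $c_0>0$.

By (D.1), (3.4) holds with $\Delta=v_0/2$ for all small $t$. Thus the proof of Theorem 2 applies, and the algorithm stops at Step $s^*$.

Under the hypotheses of Theorem 3, one of the first two constructions of Appendix C applies. With high probability it supplies a redundant variable $j$ for which $S(R\cup\{j\})<S(R)$ and
$$S(I\cup\{j\})\le\|e\|^2+n\{(r-|I|)v_0-c_0/2\}\qquad\text{for all }I\subsetneq R.$$

Let $\ell=2^{s-1}<r$. We claim that every set $I\cup\{j\}$, with $I\subset R$ and $|I|=\ell-1$, is retained at Step $s$.

Such a set is a candidate. For $s=1$ it is a singleton. For $s>1$ it is, by induction, the union of a retained set of the same kind and a retained subset of $R$.

By Lemma 3, any candidate $J$ that ranks at least as well has $u(J)<(r-\ell+1)v_0$. By (D.1) and the equality case noted after it, $J$ consists either of $\ell$ relevant variables, or of $\ell-1$ relevant variables and one redundant variable. There are at most $2^r(p_1+1)\le\sqrt p$ such sets. This proves the claim.

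Finally take $\ell=L/2$. Since $r$ is not a power of two, $2\ell-1\ge r$. So $R\cup\{j\}$ is the union of two retained sets, and is a candidate at Step $s^*$. It beats $R$, and therefore the output, which contains $R$, does so strictly. ∎
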